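# Estimating conditional densities made of crossing curves

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider conditional density estimation when each observation lies on its own smooth curve. The model is $Y=Z(X)$, where $X$ has a bounded density on $[0,1]^d$, $Z$ is an independent random function in a Hölder ball of order $\alpha$, and the conditional densities lie in a Hölder ball of order $\beta$ in $y$. At most $M$ curves cross pairwise. Thus $M=1$ covers smooth conditional quantiles, finite $M$ covers scatterplots with $M$ overlapping arms, and $M=\infty$ allows arbitrary heterogeneity. We find the minimax integrated mean square error up to constants, uniformly in $M$, for all $\alpha$, $\beta$ and $d$, apart from a factor $\log n$ when $\alpha=d/2>\beta+1$. Crossing changes the exponent only if $\alpha>\max(d/2,\beta+1)$. It then divides the effective sample size by $M^{1-d/(2\alpha)}$, until the effective dimension of $X$ reaches $\min(d,2\beta+d/\alpha)$. One estimator attains these rates without knowing $M$. We also find the best rate for linear estimators under a uniform design. For $\alpha>\beta+1$ and fixed $M$ it is slower by a power of $n$, even after adjustment by the true conditional mean.

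## 1 Introduction

This paper asks how accurately the density of a scalar $Y$ given $X$ can be estimated when its shape, as well as its location, varies with $X$. For scalar $X$, Hyndman, Bashtannyk and Grunwald (1996) showed that the kernel estimator has integrated mean square error (IMSE) of order $n^{-2/3}$, against $n^{-4/5}$ for a single density. They traced part of its bias to the slope of the regression function. To remove this part, they slid each observation along a curve parallel to the mean before smoothing.

Their own example shows the limits of this device. The lagged scatterplot of Melbourne temperatures has two arms with different slopes, and no curve is parallel to both. It is natural to let every observation have its own curve, smooth but unknown. How much of the loss from $n^{-4/5}$ to $n^{-2/3}$ can then be recovered, and how does this depend on the arms?

We show that the deciding quantity is the number $M$ of curves which can cross one another. Take scalar $X$, bounded $Y$ and densities with two derivatives. If the curves are very smooth and $M$ is fixed, almost all of the loss can be recovered. The rate $n^{-2/3}$ returns when $M$ is about $n^{1/6}$. In high dimensions, smooth curves give a gain even with unlimited crossing.

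Minimax theory for conditional densities has mostly assumed smoothness of order $\beta$ in $y$ and of order $\gamma$ in $x$ *at fixed $y$*. This leads to the squared-error rate $n^{-2\beta/(2\beta+1+\beta d/\gamma)}$; see Efromovich (2007), Li et al. (2022) and Tang and Yang (2025). Such assumptions do not reward smooth curves, since even $p(y-x)$ is no smoother in $x$ than in $y$. The general results of Yang and Barron (1999) and Bilodeau et al. (2023) reduce minimax rates to metric entropy. Finding that entropy is the main task here.

Models built from curves are themselves familiar. Non-crossing curves underlie nonparametric quantile regression (Chaudhuri, 1991), and unrestricted curves give the nonseparable model of econometrics (Hoderlein and Mammen, 2007). Aragam and Yang (2023) prove consistency for finite mixtures of nonparametric regressions. Jiang and Guntuboyina (2021) obtain nearly parametric rates for mixtures of linear regressions with normal noise. Lavenant et al. (2021) study random paths observed through their marginals, and Park et al. (2026) give Wasserstein rates for Hölder continuous conditional laws. We know of no earlier rate for the conditional density in terms of the amount of crossing.

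The model is set out in Section 2 and its minimax rate in Section 3. Section 4 treats kernel and other linear estimators, and Section 5 describes an estimator which attains the rate. Proofs are in Section 6.

## 2 Conditional densities generated by curves

Let $I=[0,1]^d$. For $s>0$, the Hölder norm $\|\cdot\|_s$ is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder seminorms, of order $s-\lceil s\rceil+1$, of the highest of these derivatives. A *curve* is a member of
$$\mathcal Z=\{z:I\to[-1,1]\ :\ \|z\|_\alpha\le L\}.$$
Two curves *cross* if each is strictly above the other somewhere.

We observe $n$ independent copies of $(X,Y)$, where
$$Y=Z(X)$$
and $Z$ is an unobserved random curve independent of $X$. The conditional density $f(y\,|\,x)$ is then the density of $Z(x)$. For $M\in\{1,2,\dots,\infty\}$, let $\mathcal F_M$ be the set of conditional densities which arise in this way with

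1. $\|f(\cdot\,|\,x)\|_\beta\le A$ on $\mathbb R$ for every $x$;
2. $Z$ taking values in a set of curves of which no $M+1$ cross pairwise.

The second condition is empty if $M=\infty$. The density $h$ of $X$ is unknown, and we assume only that $h\le A$. Throughout, $L\ge1$ and $A\ge A_0$, where $A_0$ depends only on $\beta$ and is specified in Section 6.2.

If the conditional quantile curves $Q(u\,|\,\cdot)$ belong to $\mathcal Z$, then $Z=Q(U\,|\,\cdot)$ with $U$ uniform satisfies the second condition with $M=1$. A mixture of $M$ such models, with constant weights, satisfies it for that $M$. Each arm may change its location, spread and shape with $x$, and only the density of the whole mixture needs to be smooth.

We use the weighted IMSE of Hyndman et al. (1996), and write
$$R_n(M)=\inf_{\hat f}\ \sup_{f\in\mathcal F_M,\ h\le A}\ \mathsf E\iint\{\hat f(y\,|\,x)-f(y\,|\,x)\}^2h(x)\,dy\,dx .$$

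## 3 Asymptotic properties of the minimax risk

### The rate of convergence

Put
$$q=\frac d\alpha,\qquad D_0=q(\beta+1),\qquad D_\infty=\min(d,\,2\beta+q),\qquad \rho_n(D)=n^{-2\beta/(2\beta+1+D)} .$$
Here $\rho_n(D)$ is the classical rate with $D$ conditioning variables. Define $\varepsilon_n(M)$ by
$$\varepsilon_n^2(M)=\rho_n(D_0)\qquad\text{if }\alpha\le\max(d/2,\beta+1),\tag{1}$$
$$\varepsilon_n^2(M)=\min\left\{\Big(\frac{M^{1-q/2}}{n}\Big)^{2\beta/(2\beta+1+D_0)},\ \rho_n(D_\infty)\right\}\qquad\text{if }\alpha>\max(d/2,\beta+1).\tag{2}$$
In case (2), $q<2$ and $D_0<D_\infty$.

**Theorem 1** *Let $\alpha,\beta>0$ and $d\ge1$. There are positive constants $c,C,n_0$, depending only on $\alpha,\beta,d,L,A$, such that for all $n\ge n_0$ and $1\le M\le\infty$,*
$$c\,\varepsilon_n^2(M)\le R_n(M)\le C\,\varepsilon_n^2(M),$$
*except that the upper bound is multiplied by $\log n$ when $\alpha=d/2>\beta+1$.*

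*The upper bound is attained by one estimator which uses neither $M$ nor $h$. The lower bound holds even if $h$ is uniform and every $f(\cdot\,|\,x)$ is symmetric about zero. The square roots of these bounds hold for the integrated absolute error.*

Thus crossing costs nothing in case (1), with the possible exception of the logarithm. In case (2), $M$ crossing arms require $M^{1-q/2}$ times as many observations as one arm, until the rate reaches $\rho_n(D_\infty)$. Further crossing is then free. Whenever $\alpha>d/2$, the risk is $O(n^{-2\beta/(4\beta+3)})$ for every $M$, with an exponent which does not involve $d$.

### Two special cases

Take $d=1$ and $\beta=2$, as in Hyndman et al. (1996), and let $\alpha>3$. For fixed $M$ the rate is $n^{-4\alpha/(5\alpha+3)}$, whose exponent tends to the univariate value $4/5$ as $\alpha\to\infty$. The rate is $n^{-2/3}$ once $M\ge n^{(\alpha-3)/(6\alpha-3)}$.

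Now take $d=\alpha=10$ and $\beta=2$. The rate is
$$\min(M^{1/4}n^{-1/2},\ n^{-2/5}),$$
whereas the classical rate with ten conditioning variables is $n^{-4/15}$.

## 4 Kernel estimators

Call an estimator *linear* if
$$\hat f(y\,|\,x)=\sum_{j=1}^nT_j(x,y;\,Y_j,X_1,\dots,X_n),$$
where each $T_j$ is square integrable in $(x,y)$. This covers kernel estimators, the local polynomial estimators of Fan et al. (1996) and series estimators, provided their tuning parameters do not depend on the responses. We also allow $T_j$ to depend on the true conditional mean $r(x)$. The class then contains the mean-adjusted estimator $\hat f_1$ of Hyndman et al. (1996), which smooths the values $Y_j-r(X_j)+r(x)$.

**Theorem 2** *Let $h$ be uniform. For every $M$, the minimax IMSE of linear estimators over $\mathcal F_M$ is of exact order $\rho_n(\max(d,D_0))$. A lower bound of order $\rho_n(d)$ already holds over those members of $\mathcal F_1$ which have mean zero and are generated by affine curves.*

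So linear estimators attain the optimal rate if $\alpha\le\beta+1$. If $\alpha>\beta+1$, they lose a power of $n$ for each fixed $M$. If also $d>2\beta+q$, they lose a power for all $M$. The densities which defeat them consist of two straight arms diverging symmetrically, so that the mean carries no information about either slope.

## 5 An estimator which attains the rate

For $j,k\ge1$, let $\mathcal G_{jk}$ be a smallest subset of $\mathcal F_{2^j}$ which approximates every member of that class to within $2^{-k}$ in $L^2(I\times\mathbb R)$. Define $\mathcal G_{0k}$ in the same way from $\mathcal F_\infty$. Put $\Delta_{jk}=\log|\mathcal G_{jk}|+j+k$. The estimator $\hat f$ minimizes
$$\frac1n\sum_{i=1}^n\left\{\int g^2(y\,|\,X_i)\,dy-2g(Y_i\,|\,X_i)\right\}+\frac{32A\,\Delta_{jk}}n\tag{3}$$
over $j\ge0$, $k\ge1$ and $g\in\mathcal G_{jk}$. This is complexity regularization in the sense of Barron (1991). The estimate is a proper conditional density. It uses $\alpha,\beta,L,A$ and requires an exhaustive search, so it serves to identify the rate and is not proposed as a practical algorithm.

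The following informal count explains (2). Accuracy $\varepsilon$ requires resolution $b=\varepsilon^{1/\beta}$ in $y$. At that resolution each arm consists locally of about $1/b$ layers. Approximation errors in different arms can be made to add in squares, so each layer need only be located to within $b\varepsilon\sqrt M$. The number of parameters is therefore about
$$\frac Mb\,\big(b\varepsilon\sqrt M\big)^{-q}=M^{1-q/2}\,b^{-1-D_0}.$$
The count stops growing when $\varepsilon\sqrt M$ reaches one, which gives $b^{-1-2\beta-q}$, or when the distinguishable slopes are used up, which gives $b^{-1-d}$.

## 6 Derivations

Constants, including those in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,d,L,A$. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm, and $H(\mathcal A,\eta)$ for the logarithm of the number of $L^2$ balls of radius $\eta$ needed to cover $\mathcal A$. Always $0<b\le1/2$ and $\varepsilon=b^\beta$. We use five standard results.

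- **Hölder entropy** (Kolmogorov and Tikhomirov, 1959). The unit ball of $\|\cdot\|_\alpha$ on $I$ can be covered by $\exp(C\eta^{-q})$ sup-norm balls of radius $\eta$.
- **The Sudakov and Dudley inequalities** (Ledoux and Talagrand, 1991). Let the *width* $\omega(\mathcal A)$ be the expected supremum of the isonormal Gaussian process over $\mathcal A$. Then
$$\sup_{\eta>0}\eta\sqrt{H(\mathcal A,\eta)}\ \lesssim\ \omega(\mathcal A)\ \lesssim\ \int_0^{\operatorname{diam}\mathcal A}\sqrt{H(\mathcal A,\eta)}\,d\eta .$$
Width is unchanged by taking convex hulls and is subadditive over sums of sets.
- **Dilworth's theorem** (1950). A partially ordered set without $M+1$ pairwise incomparable elements, $M<\infty$, is a union of $M$ chains.
- **The Gaussian correlation inequality** (Royen, 2014). Under a centred Gaussian law, the probability of a finite intersection of closed symmetric convex sets is at least the product of their probabilities.
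- **Fano's inequality** (Tsybakov, 2009). Given at least $e^N$ laws with pairwise Kullback–Leibler divergences at most $N/4$, where $N\ge3$, every rule for identifying the true law errs with probability at least $1/2$ under one of them.

### 6.1 Upper bounds

Fix an even Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Put $K_b(v)=b^{-1}K(v/b)$, $\kappa_b(v)=b^{-1}(1+|v|/b)^{-2}$ and
$$F_b(y\,|\,x)=\mathsf EK_b(y-Z(x)).$$
All moments of $K$ of positive order vanish. Hence, for $f\in\mathcal F_\infty$,
$$\sup|F_b-f|\lesssim\varepsilon,\qquad \mathsf E\kappa_b(y-Z(x))\le2A.\tag{4}$$
Since $f$ vanishes for $|y|>1$, it suffices to approximate it on $I\times[-1,1]$.

The first lemma transfers smoothness from $y$ to $x$. Transfers of this kind are known for kinetic equations (Bouchut, 2002).

**Lemma 1** *There is a linear space $V_b$ of functions on $I\times[-1,1]$, of dimension $\lesssim b^{-1-\max(d,D_0)}$, which approximates every $f\in\mathcal F_\infty$ uniformly to within $C\varepsilon$. Moreover,*
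$$H(\mathcal F_\infty,C\varepsilon)\lesssim b^{-1-\max(d,D_0)}.$$

**Proof:** Let $\iota(t)=((1-\cos t_i)/2)_{i\le d}$, which maps $[0,\pi]^d$ bijectively onto $I$. For $z\in\mathcal Z$, the function $\zeta=z\circ\iota$ is periodic on $\mathbb R^d$ and $\|\zeta\|_\alpha\lesssim1$. Put $a=\min(b,b^{(\beta+1)/\alpha})$, so that $a\le b$ and $a^\alpha\le b\varepsilon$. Taylor's theorem gives
$$\{\zeta(t+au)-\zeta(t)\}/b=B\cdot u+s_1(u)+s_2(u).$$
Here $|B|\le C_0$, the polynomial $s_1$ collects the terms of degrees $2$ to $\lceil\alpha\rceil-1$, and
$$|s_1(u)|\lesssim a(1+|u|)^\alpha,\qquad |s_2(u)|\lesssim\varepsilon|u|^\alpha .$$
If $\alpha\le1$, take $B=0$ and $s_1=0$.

Let $v=(y-\zeta(t))/b$. We have $a^{\lceil\beta\rceil}\le\varepsilon$, and $|K^{(j)}(v-s)|\lesssim(1+|s|)^2(1+|v|)^{-2}$ for $j\le\lceil\beta\rceil$. Therefore
$$K(v-B\cdot u-s_1-s_2)=\sum_{j<\lceil\beta\rceil}K^{(j)}(v-B\cdot u)\frac{\{-s_1(u)\}^j}{j!}+O\!\left(\frac{\varepsilon(1+|u|)^C}{(1+|v|)^2}\right).$$
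As a function of $u$, each term in the sum has its distributional Fourier transform supported in the ball of radius $C_0$. Let $J$ be a real Schwartz function on $\mathbb R^d$ whose Fourier transform has compact support and equals one on the ball of radius $C_0+1$. Integrating a term against $J$ returns its value at $u=0$, which is $K(v)$ for $j=0$ and zero otherwise. Thus
$$\left|\int J(u)K_b(y-\zeta(t+au))\,du-K_b(y-\zeta(t))\right|\lesssim\varepsilon\,\kappa_b(y-\zeta(t)).$$

Averaging over $Z$ and using (4), we see that $G(t,y)=\int J(u)F_b(y\,|\,\iota(t+au))\,du$ is within $C\varepsilon$ of $f(y\,|\,\iota(t))$. By the decay of $K$, the sum $\sum_{k\in\mathbb Z}G(t,y+2\pi k)$ differs from $G$ by $O(\varepsilon)$ for $|y|\le1$. This sum is a trigonometric polynomial of degree $O(1/a)$ in $t$ and at most $1/b$ in $y$. These polynomials form a space of dimension $O(a^{-d}b^{-1})$, which proves the first claim.

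The second claim follows as in Lorentz (1966). Consider the scales $b_i=2^ib\le1/2$, and a sup-norm cover of $\mathcal F_\infty$ with radius $(C+1)b_{i+1}^\beta$. The members of one ball have approximants in $V_{b_i}$ forming a set of diameter $O(b_i^\beta)$. That set is covered by $\exp(C'\dim V_{b_i})$ balls of radius $b_i^\beta$. This refines the cover to radius $(C+1)b_i^\beta$. At the coarsest scale the same argument applies to the whole bounded class. Summing the geometric bounds on the dimensions completes the proof. □

The next lemma uses the Gaussian method for the entropy of convex hulls; see Li and Linde (2000).

**Lemma 2** *If $q\ne2$, then $H(\mathcal F_\infty,C\varepsilon)\lesssim b^{-1-\max(2\beta+q,D_0)}$. If $q=2$, the same holds with a further factor $\log^2(1/b)$.*

**Proof:** Move $Z$ to the nearest point of a smallest sup-norm $b\varepsilon$-net of $\mathcal Z$. This changes $K_b(y-Z(x))$ by at most $C\varepsilon\kappa_b(y-Z(x))$. By (4), $f$ is then within $C\varepsilon$ of the convex hull of the functions $k_z(x,y)=K_b(y-z(x))$, with $z$ in the net.

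Now $\|k_z\|\lesssim b^{-1/2}$ and $\|k_z-k_{z'}\|\lesssim b^{-3/2}\sup|z-z'|$. Dudley's inequality followed by Sudakov's gives
$$H(\mathcal F_\infty,C\varepsilon)\lesssim\varepsilon^{-2}b^{-3}\left\{\int_0^{Cb}\max(\eta,b\varepsilon)^{-q/2}\,d\eta\right\}^2 .$$
The integral is $O(b^{1-q/2})$ if $q<2$, $O(\log(1/b))$ if $q=2$, and $O((b\varepsilon)^{1-q/2})$ if $q>2$. □

We now use the limit on crossing. Divide $I$ into cubes $Q$ of side $w=1/\lceil b^{-1/\alpha}\rceil$. On a cube with lowest corner $x_Q$, use the coordinates $s=(x-x_Q)/w\in I$. Let $\mathbb L$ be the lattice of polynomials in $s$ with degree less than $\alpha$ and integer coefficients. Two such polynomials are neighbours if they differ by one in a single coefficient.

The *label* $P\in\mathbb L$ of a curve $z$ on $Q$ is obtained by rounding down the Taylor coefficients of $z/b$ at $s=0$. Its coefficients are $O(1/b)$. Since $w^\alpha\le b$,
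$$z(x)=b\{P(s)+u(s)\},\qquad\|u\|_\alpha\le C_1.\tag{5}$$

**Lemma 3** *Let $M<\infty$. There is an integer $S\asymp M/b$ with the following property. For every $Z$ allowed in $\mathcal F_M$ and every $Q$, some walk $P_1,\dots,P_{2S}$ in $\mathbb L$ occupies each $P$ at least $S\pi_P$ times, where $\pi_P$ is the probability that $Z$ has label $P$. The walk starts at zero, and at each step it stays put or moves to a neighbour.*

**Proof:** By Dilworth's theorem, the possible values of $Z$ form $M$ chains in the pointwise order. Let $z\le z'$ belong to one chain, with labels $P,P'$ and averages $\bar z,\bar z'$ over $Q$. By equivalence of norms on polynomials and (5), the lattice distance between the labels is at most
$$C\int_I|P'-P|\,ds\ \lesssim\ 1+(\bar z'-\bar z)/b.\tag{6}$$
Split the chain into $O(1/b)$ groups according to the integer part of $\bar z/b$. By (6), the labels within a group have bounded diameter. Choose one curve from each group, in increasing order. Then (6) telescopes, and the distances between successive labels sum to $O(1/b)$. So a walk of length $O(1/b)$ from zero visits every label of the chain and returns to zero.

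Joining the $M$ walks gives a walk with at most $S=\lceil CM/b\rceil$ positions. Insert $\lfloor S\pi_P\rfloor$ extra stays at each label $P$, and pad to length $2S$. □

**Lemma 4** *If $q<2$ and $M\le\varepsilon^{-2}$, then $H(\mathcal F_M,C\varepsilon)\lesssim M^{1-q/2}b^{-1-D_0}$.*

**Proof:** Let $\mathcal B_{Q,P}$ be the set of functions
$$1_Q(x)\int K_b\big(y-bP(s)-bu(s)\big)\,d\mu(u),$$
where $\mu$ is a positive measure of mass at most one on $\{\|u\|_\alpha\le C_1\}$. Share the probability of each label equally among the visits to it in Lemma 3. Each visit receives mass at most $1/S$, so
$$F_b\in\frac1S\sum_Q\sum_{i=1}^{2S}\mathcal B_{Q,P_{Q,i}}.\tag{7}$$
There are at most $\exp(CSw^{-d})$ choices for the walks $(P_{Q,i})$.

Next we cover one set $\mathcal B_{Q,P}$. As $K$ is entire, its members can be written as
$$\frac{1_Q(x)}b\sum_{j\ge0}K^{(j)}\big(y/b-P(s)\big)\frac{m_j(s)}{j!},\qquad m_j=\int(-u)^j\,d\mu(u).$$
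The Hölder norm is submultiplicative up to a constant, so $\|m_j\|_\alpha\le C_2^j$. Also $\|K^{(j)}\|\le\|K\|$ by Plancherel's theorem. With $\sigma=(w^d/b)^{1/2}$, a uniform error $\eta$ in $m_j$ therefore causes an $L^2$ error at most $C\sigma\eta/j!$.

For $t>0$, approximate $m_j$ to within $t(2C_2)^j$. This needs $\exp\{C(2^jt)^{-q}\}$ functions, and only the zero function once $2^jt\ge1$. Summing over $j$ gives
$$H(\mathcal B_{Q,P},C\sigma t)\lesssim t^{-q}.\tag{8}$$

Put $\tau=\varepsilon\sqrt M\le1$. By (8), each set in (7) splits into $\exp(C\tau^{-q})$ pieces of diameter $O(\sigma\tau)$. Since $q<2$, Dudley's inequality shows that each piece has width $O(\sigma\tau^{1-q/2})$.

There are at most $\exp(CSw^{-d}\tau^{-q})$ ways to choose the walks and one piece for each summand. For each choice, the resulting set in (7) has width $O(w^{-d}\sigma\tau^{1-q/2})$. By Sudakov's inequality, its entropy at radius $\varepsilon$ is at most a constant times
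$$\varepsilon^{-2}w^{-2d}\sigma^2\tau^{2-q}=Mb^{-1}w^{-d}\tau^{-q}.$$
The logarithm of the number of choices obeys the same bound. Since $w^{-d}\lesssim b^{-q}$, both are $O(M^{1-q/2}b^{-1-D_0})$. Now apply (4). □

**Lemma 5** *For every $g\in\mathcal G_{jk}$, the estimator (3) has IMSE at most $2A\|g-f\|^2+64A\Delta_{jk}/n$.*

**Proof:** Put
$$\xi_g=\int(g^2-f^2)(y\,|\,X)\,dy-2(g-f)(Y\,|\,X),\qquad \delta_g=\iint(g-f)^2h .$$
Then $\mathsf E\xi_g=\delta_g$, $|\xi_g|\le3A$ and $\mathsf E\xi_g^2\le16A\delta_g$. With $\lambda=1/(32A)$, the inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives $\mathsf Ee^{-\lambda\xi_g}\le e^{-\lambda\delta_g/2}$. Hence
$$\mathsf E\sum_{j,k}\sum_{g\in\mathcal G_{jk}}\exp\Big\{\tfrac12n\lambda\delta_g-\lambda\sum_i\xi_g(X_i,Y_i)-\Delta_{jk}\Big\}\le\sum_{j\ge0,\,k\ge1}e^{-j-k}<1 .$$
Keep only the term selected by (3), apply Jensen's inequality, and use the minimizing property of $\hat f$. This gives $\tfrac12n\lambda\,\mathsf E\delta_{\hat f}\le n\lambda\delta_g+\Delta_{jk}$. Finally, $\delta_g\le A\|g-f\|^2$. □

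**Proof of the upper bound in Theorem 1:** Take $\varepsilon=\varepsilon_n(M)$ and $b=\varepsilon^{1/\beta}$, which tend to zero uniformly in $M$. Define $M_*$ by
$$n\varepsilon^2=M_*^{1-q/2}b^{-1-D_0},\tag{9}$$
with $M_*=1$ in case (1). In case (2) we also have
$$n\varepsilon^2\le b^{-1-D_\infty},\tag{10}$$
with equality unless $M_*=M$. Since $D_\infty\le2\beta+q$, comparison of (9) and (10) gives $M_*\le b^{-2\beta}$. So in both cases
$$1\le M_*\le\min(M,\varepsilon^{-2}).\tag{11}$$

Outside the exceptional case, $H(\mathcal F_M,C\varepsilon)\lesssim n\varepsilon^2$, for the following reasons.

- If $\alpha\le\beta+1$, use Lemma 1.
- If $\alpha<d/2$, use Lemma 2.
- In case (2) with equality in (10), use the better of Lemmas 1 and 2.
- Otherwise $M=M_*\le\varepsilon^{-2}$, and Lemma 4 applies.

Because $\varepsilon_n^2(2M)\le2\varepsilon_n^2(M)$, we may assume that $M$ is infinite or a positive power of two. Apply Lemma 5 with $2^{-k}\asymp\varepsilon$, taking $j=0$ in the first three cases and $2^j=M$ in the last. Then $j+k\lesssim\log n\lesssim n\varepsilon^2$, and the IMSE is $O(\varepsilon^2)$.

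In the exceptional case, use Lemma 2 with $\varepsilon^2=(n^{-1}\log^2n)^{2\beta/(4\beta+3)}\le\rho_n(D_0)\log n$. The bound on absolute error follows from the Cauchy–Schwarz inequality. □

### 6.2 Lower bounds

Fix a smooth density $p$, supported in $[1/4,3/4]$ and equal to one on $[3/8,5/8]$, and let $A_0=\|p\|_\beta+1$. Fix smooth functions $\varphi\ge0$ and $\chi$ with compact supports in $(0,1)^d$ and $(0,1)$. Put $\psi=\chi^{(d+1)}$, and scale so that $\int\varphi^2=\int\psi^2=1$.

Let $b\le1/32$, and divide $I$ into cubes $Q$ of side $w$, now to be chosen afresh. For an integer $m\ge1$ and a large constant $\Lambda$, consider the slopes
$$B_\nu=\Lambda(b/w)\nu,\qquad\nu\in\{0,\dots,m-1\}^d .$$
We require
$$m-1\le c_0w/b,\qquad c_0=1/(16d\Lambda),\tag{12}$$
so that $0\le B_\nu\cdot x\le1/16$ on $I$. For integers $k$ with $[kb,(k+1)b]\subset[7/16,9/16]$, define the *packets*
$$e_{Q\nu k}(x,y)=\varphi\Big(\frac{x-x_Q}w\Big)\,\psi\Big(\frac{y-B_\nu\cdot x}b-k\Big).$$
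There are $N\asymp m^dw^{-d}b^{-1}$ packets. They vanish unless $y\in W=[7/16,5/8]$, and $p(y-B_\nu\cdot x)=1$ on $I\times W$ for every $\nu$. For $\theta\in\mathbb R^N$, write $E_\theta=\sum\theta_{Q\nu k}e_{Q\nu k}$. Nearly orthogonal ridge functions were used for lower bounds by Candès (2003).

**Lemma 6** *If $\Lambda$ is large enough, then $\tfrac12bw^d|\theta|^2\le\|E_\theta\|^2\le\tfrac32bw^d|\theta|^2$ for all $\theta$.*

**Proof:** Each packet has squared norm $bw^d$. Distinct packets are orthogonal if they have different cubes or the same slope. In the remaining case their inner product is
$$bw^d\int\varphi^2(s)\,\Gamma\big(\Lambda(\nu-\nu')\cdot s+t_0+k-k'\big)\,ds,$$
where $\Gamma(t)=\int\psi(v)\psi(v+t)\,dv$ and $t_0$ does not depend on $k$ or $k'$. For given $k$, this vanishes except for $O(\Lambda|\nu-\nu'|)$ values of $k'$.

The function $\Gamma$ is the derivative of order $2d+2$ of a smooth function with compact support. Integration by parts in the direction $\nu-\nu'$ therefore bounds the integral by $C(\Lambda|\nu-\nu'|)^{-2d-2}$. So the off-diagonal entries in any row of the Gram matrix have absolute sum at most $Cbw^d\Lambda^{-2d-1}$. This is at most $bw^d/2$ for large $\Lambda$. □

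Fix such a $\Lambda$. About $m^d$ packets overlap at a point. To respect the Hölder condition on $f$, we need square-root cancellation among them everywhere, with no logarithmic loss. We obtain it by a Gaussian measure argument in the manner of Gluskin (1989).

**Lemma 7** *There is a set $\Theta\subset[-1,1]^N$ with at least $e^N$ members such that $|\theta-\theta'|^2\gtrsim N$ for distinct members, and*
$$\sup|\partial_y^jE_\theta|\le m^{d/2}b^{-j},\qquad0\le j\le\lceil\beta\rceil,\quad\theta\in\Theta.\tag{13}$$

**Proof:** Cover each $Q\times W$ by a grid of boxes with side $w/m$ in the $x$ directions and $b$ in the $y$ direction. There are $O(N)$ boxes in all. Rescale a box to the unit cube. Since $|B_\nu|w/m\lesssim b$, the box meets $O(m^d)$ packets, and their derivatives of any fixed order are bounded in the new coordinates.

Let $\theta$ have independent $\mathrm N(0,\sigma_0^2)$ coordinates. Any fixed Sobolev norm of $E_\theta$ on the rescaled box then has mean square $O(\sigma_0^2m^d)$. By Sobolev's and Markov's inequalities, (13) holds on that box with probability at least $1/2$, provided $\sigma_0$ is a small enough constant. The same is true of each constraint $|\theta_i|\le1$.

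These $O(N)$ events are closed, convex and symmetric. By the Gaussian correlation inequality, their intersection has probability at least $e^{-C_3N}$. On the other hand, bounding the Gaussian density by its maximum shows that any ball of radius $c_1\sigma_0\sqrt N$ has probability at most $(c_1\sqrt e)^N$. Choose $c_1\sqrt e=e^{-C_3-1}$. A maximal $c_1\sigma_0\sqrt N$-separated subset of the intersection then has at least $e^N$ points. □

**Proof of the lower bound in Theorem 1:** Let $h$ be uniform. Take $\varepsilon=\varepsilon_n(M)$, and take $b$ and $M_*$ as in (9)–(11). Put
$$w_0=\big(b\varepsilon\sqrt{M_*}\big)^{1/\alpha},\qquad w=1/\lfloor1/w_0\rfloor,\qquad m=\big\lceil c_0M_*^{1/d}\big\rceil,\qquad\tau=c\,\varepsilon m^{d/2},$$
where $c$ is a small constant. Then $w_0\le w\le2w_0$ and $M_*\lesssim m^d\le M_*$. By (9) and (11),
$$N\asymp M_*w_0^{-d}b^{-1}=n\varepsilon^2,\qquad\tau\le c,\qquad b\tau\le cw^\alpha.\tag{14}$$
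Condition (12) is trivial in case (1), where $m=1$. In case (2) it follows from (10), which gives $M_*w_0^{-d}\le b^{-d}$.

For $\theta\in\Theta$, define $m^d$ arms and their symmetrized mixture by
$$g_\nu(y\,|\,x)=p(y-B_\nu\cdot x)+\tau\sum_{Q,k}\theta_{Q\nu k}e_{Q\nu k}(x,y),\qquad f_\theta(y\,|\,x)=\frac1{2m^d}\sum_\nu g_\nu\big(|y|\,\big|\,x\big).$$
By (13), $\tau m^{-d}E_\theta(x,\cdot)$ has Hölder norm of order $\beta$ at most $2c$. Hence $\|f_\theta(\cdot\,|\,x)\|_\beta\le A$ for small $c$.

We now construct the curves. For small $|\sigma|$, the map $t\mapsto t+\sigma\chi^{(d)}(t)$ is an increasing diffeomorphism of $[0,1]$. Its inverse $\Phi(v,\sigma)$ is smooth in both arguments, and $\Phi(v,0)=v$. If $v$ is uniform, then $\Phi(v,\sigma)$ has density $1+\sigma\psi$.

Let $U$ have density $p$. If $U=b(k+v)$, with $k$ a packet index and $0\le v<1$, put
$$Z_\nu(x)=B_\nu\cdot x+bk+b\,\Phi\Big(v,\ \tau\sum_Q\theta_{Q\nu k}\,\varphi\big((x-x_Q)/w\big)\Big).$$
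Otherwise put $Z_\nu(x)=B_\nu\cdot x+U$. Then $Z_\nu(x)$ has density $g_\nu(\cdot\,|\,x)$ and is increasing in $U$.

For each fixed $j\ge0$, the derivatives of order $j$ of $Z_\nu(x)-B_\nu\cdot x-U$ are $O(b\tau w^{-j})$. Its Hölder norm of order $\alpha$ is therefore $O(b\tau w^{-\alpha})$, which is $O(c)$ by (14). So for small $c$, $Z_\nu$ is positive and belongs to $\mathcal Z$. For fixed $\nu$, the curves $\pm Z_\nu$ form a chain. Choosing $\nu$ and the sign uniformly at random generates $f_\theta$ from $m^d\le M$ chains. Thus $f_\theta\in\mathcal F_M$.

By Lemmas 6 and 7, distinct $\theta,\theta'\in\Theta$ satisfy
$$\|f_\theta-f_{\theta'}\|^2\asymp\tau^2m^{-2d}bw^dN\asymp c^2\varepsilon^2,\qquad\sup|f_\theta-f_{\theta'}|\le c\varepsilon .$$
Their $L^1$ distance is consequently at least a constant times $c\varepsilon$. The densities differ only where $|y|\in W$, and there they are at least $1/4$. So the Kullback–Leibler divergence between two sample laws is at most
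$$4n\|f_\theta-f_{\theta'}\|^2\lesssim c^2n\varepsilon^2\asymp c^2N .$$
This is at most $N/4$ for small $c$, and Fano's inequality gives the lower bound for both losses. □

### 6.3 Linear estimators

The argument rests on the fact that a linear method must pay for every possible slope at once. A related contrast between kernel and projection methods appears in Donoho and Johnstone (1989).

**Proof of Theorem 2:** Let $(v_i)$ be an orthonormal basis of the space $V_b$ in Lemma 1. The linear estimator $n^{-1}\sum_j\sum_iv_i(X_j,Y_j)v_i(x,y)$ has IMSE at most $Cb^{2\beta}+A\dim(V_b)/n$. Optimizing over $b$ gives the upper bound. The lower bound $\rho_n(D_0)$ follows from Theorem 1, whose densities all have mean zero. It remains to prove the lower bound $\rho_n(d)$.

Take $b=n^{-1/(2\beta+1+d)}$, $w=1$ and $m=\lceil c_0/b\rceil$. Then (12) holds and $n\varepsilon^2b\asymp m^d$. For a slope index $\nu$ and signs $\theta=(\theta_k)$, let $U$ have density
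$$p(u)+c\varepsilon\sum_k\theta_k\psi(u/b-k),$$
and let $Z(x)=\pm(U+B_\nu\cdot x)$ with an independent fair sign. For a small fixed $c$, the resulting density $f_{\nu\theta}$ belongs to $\mathcal F_1$, has mean zero, and is at least $1/4$ where $|y|\in W$. Let $R<\infty$ be the largest IMSE of a linear estimator $\hat f$ over this family.

There is only one cube, so we drop the index $Q$ and put $\ell_{\nu k}(g)=b^{-1/2}\iint g\,e_{\nu k}$. Lemma 6 gives, by duality,
$$\sum_{\nu,k}\ell_{\nu k}(g)^2\le\tfrac32\|g\|^2.\tag{15}$$
By linearity, $\ell_{\nu k}(\hat f)=\sum_jt_{j\nu k}(Y_j)$, where the functions $t_{j\nu k}$ depend on the design points. Define
$$\mathcal V_{\nu k}=\mathsf E\sum_j\inf_{t\in\mathbb R}\int_{|y|\in W}\{t_{j\nu k}(y)-t\}^2\,dy .$$
Under any member of the family, the expected variance of $\ell_{\nu k}(\hat f)$ given the design is at least $\mathcal V_{\nu k}/4$. So (15) gives $\sum_{\nu,k}\mathcal V_{\nu k}\le6R$, and we can fix $\nu$ with $\sum_k\mathcal V_{\nu k}\le6R/m^d$.

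Now reverse one sign $\theta_k$. This changes $\ell_{\nu k}(f_{\nu\theta})$ by $c\varepsilon b^{1/2}\int\varphi$ in absolute value. It changes each $f_{\nu\theta}(\cdot\,|\,x)$ by a function which has integral zero, has squared norm $2c^2\varepsilon^2b$, and vanishes unless $|y|\in W$. By the Cauchy–Schwarz inequality, it changes $\mathsf E\ell_{\nu k}(\hat f)$ by at most $(2c^2\varepsilon^2bn\mathcal V_{\nu k})^{1/2}$.

Write $\operatorname{bias}_k(\theta)$ for the bias of $\ell_{\nu k}(\hat f)$ under $f_{\nu\theta}$, and $\theta^k$ for the signs after reversal. We have shown that
$$\varepsilon^2b\lesssim\operatorname{bias}_k^2(\theta)+\operatorname{bias}_k^2(\theta^k)+\varepsilon^2bn\mathcal V_{\nu k}.$$
Average over $\theta$ and sum over the values of $k$, whose number is of order $1/b$. By (15), the squared biases contribute $O(R)$. Hence
$$\varepsilon^2\lesssim R+n\varepsilon^2b\,R/m^d\lesssim R .$$
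Since $\varepsilon^2=\rho_n(d)$, the proof is complete. □

## References

Aragam, B. and Yang, R. (2023), Uniform consistency in nonparametric mixture models, *Ann. Statist.*, **51**, 362–390.

Barron, A.R. (1991), Complexity regularization with application to artificial neural networks, in *Nonparametric functional estimation and related topics*, pages 561–576. (Kluwer: Dordrecht).

Bilodeau, B., Foster, D.J., and Roy, D.M. (2023), Minimax rates for conditional density estimation via empirical entropy, *Ann. Statist.*, **51**, 762–790.

Bouchut, F. (2002), Hypoelliptic regularity in kinetic equations, *J. Math. Pures Appl.*, **81**, 1135–1159.

Candès, E.J. (2003), Ridgelets: estimating with ridge functions, *Ann. Statist.*, **31**, 1561–1599.

Chaudhuri, P. (1991), Nonparametric estimates of regression quantiles and their local Bahadur representation, *Ann. Statist.*, **19**, 760–777.

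Dilworth, R.P. (1950), A decomposition theorem for partially ordered sets, *Ann. Math.*, **51**, 161–166.

Donoho, D.L. and Johnstone, I.M. (1989), Projection-based approximation and a duality with kernel methods, *Ann. Statist.*, **17**, 58–106.

Efromovich, S. (2007), Conditional density estimation in a regression setting, *Ann. Statist.*, **35**, 2504–2535.

Fan, J., Yao, Q., and Tong, H. (1996), Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems, *Biometrika*, **83**, 189–206.

Gluskin, E.D. (1989), Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Math. USSR Sbornik*, **64**, 85–96.

Hoderlein, S. and Mammen, E. (2007), Identification of marginal effects in nonseparable models without monotonicity, *Econometrica*, **75**, 1513–1518.

Hyndman, R.J., Bashtannyk, D.M., and Grunwald, G.K. (1996), Estimating and visualizing conditional densities, *J. Comput. Graph. Statist.*, **5**, 315–336.

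Jiang, H. and Guntuboyina, A. (2021), A nonparametric maximum likelihood approach to mixture of regression, arXiv:2108.09816.

Kolmogorov, A.N. and Tikhomirov, V.M. (1959), $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *Uspekhi Mat. Nauk*, **14**(2), 3–86.

Lavenant, H., Zhang, S., Kim, Y.-H., and Schiebinger, G. (2021), Towards a mathematical theory of trajectory inference, arXiv:2102.09204.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach spaces*, (Springer: Berlin).

Li, M., Neykov, M., and Balakrishnan, S. (2022), Minimax optimal conditional density estimation under total variation smoothness, *Electron. J. Statist.*, **16**, 3937–3972.

Li, W.V. and Linde, W. (2000), Metric entropy of convex hulls in Hilbert spaces, *Studia Math.*, **139**, 29–45.

Park, S., Moon, K.-S., and Kim, H. (2026), Minimax rates for conditional generative learning under Wasserstein loss, arXiv:2610.35490.

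Royen, T. (2014), A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, *Far East J. Theor. Stat.*, **48**, 139–145.

Tang, R. and Yang, Y. (2025), Minimax optimal rates for regression on manifolds and distributions, arXiv:2506.07504.

Tsybakov, A.B. (2009), *Introduction to nonparametric estimation*, (Springer: New York).

Yang, Y. and Barron, A. (1999), Information-theoretic determination of minimax rates of convergence, *Ann. Statist.*, **27**, 1564–1599.
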